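# Order n/ln n independent realizations are necessary and sufficient for universal strongly consistent prediction of Gaussian processes

Claude

*Autonomous unpublished manuscript*

Györfi and Sancetta asked whether one data driven predictor can approach the conditional expectation of the next value, almost surely, for every stationary, ergodic, mean zero Gaussian process. We show that none can, and we determine how much data is missing. Suppose that at time $n$ the predictor also sees the past of $N_n$ independent realizations of the process, where $N_n$ is nondecreasing. Then a predictor that is strongly consistent for all these processes exists if and only if $\liminf N_n\ln n/n>0$. If the condition fails, every predictor has almost surely unbounded errors on some purely nondeterministic process. If it holds, there is a predictor whose expected number of errors larger than $\varepsilon$ standard deviations is bounded by a polynomial in $1/\varepsilon$, uniformly over the processes.

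## 1 The problem and its threshold

Throughout, a *process* $\{Y_n\}_{-\infty}^{\infty}$ is stationary, ergodic and Gaussian, with mean zero, covariances $r(i)$ and $r(0)>0$. We write $Y_s^t$ for $Y_s,\dots,Y_t$. A predictor $g=\{g_n\}$ is *strongly consistent* for the process if

$$\Delta_n:=\mathbf E\{Y_n\mid Y_1^{n-1}\}-g_n\to0\quad\text{almost surely.}\tag{1}$$

The open problem of Györfi and Sancetta [7] (see also Biau et al. [2]) is whether some predictor $g_n=g_n(Y_1^{n-1})$ satisfies (1) for every process.

Bailey [1] and Ryabko [13] showed that the corresponding task is impossible for binary ergodic sequences. In the Gaussian case, Györfi and Lugosi [6] and Biau et al. [2] obtained (1) in the Cesàro sense for every process. Schäfer [14] obtained pointwise convergence under conditions that include summable MA($\infty$) coefficients. Györfi and Sancetta [7] bounded the approximation and estimation errors under polynomial decay conditions.

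We impose no condition on the process, and ask instead how much additional data makes (1) attainable. Let $Y^{(1)},Y^{(2)},\dots$ be independent copies of $Y$, also independent of $Y$. A *predictor with $N_n$ copies* is a sequence of real measurable functions $g_n$ of the values of $Y,Y^{(1)},\dots,Y^{(N_n)}$ at times $1,\dots,n-1$. The open problem is the case $N_n=0$.

**Theorem 1.** *Let $\{N_n\}$ be a nondecreasing sequence of nonnegative integers.*

*(a) If $\liminf_n N_n\ln n/n=0$, then for every predictor with $N_n$ copies there is a purely nondeterministic process such that*

$$\limsup_{n\to\infty}|\Delta_n|=\infty\quad\text{a.s.}$$

*(b) If $\liminf_n N_n\ln n/n>0$, then there are a predictor with $N_n$ copies and a constant $C$, depending only on $\{N_n\}$, such that for every process and every $0<\varepsilon\le1$,*

$$\sum_{n=1}^\infty\mathbf P\left\{|\Delta_n|>\varepsilon\sqrt{r(0)}\right\}\le C\varepsilon^{-80}.$$

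*In particular, (1) holds for every process.*

Part (b) includes deterministic processes and singular spectra. The exponent 80 is not optimized, and we make no claim about computational efficiency.

The proof also gives a finite sample result. Call a copy of $Y_0^n$ a *record*. If $G$ is a function of $Y_0^{n-1}$ and of $N$ further independent records, put

$$\mathcal R(G)=\frac1{r(0)}\,\mathbf E\left\{\left(G-\mathbf E\{Y_n\mid Y_0^{n-1}\}\right)^2\;\middle|\;\text{the $N$ records}\right\}.$$

**Theorem 2.** *There are absolute constants $c,C,n_0>0$ such that the following holds for all $n\ge n_0$ and $N\ge1$, with $\varepsilon_{n,N}=\min\{1,n/(N\ln n)\}$.*

*(a) Every $G$ satisfies $\mathbf P\{\mathcal R(G)>c\,\varepsilon_{n,N}\}\ge1/2$ for some process.*

*(b) Some $G$ satisfies $\mathbf P\{\mathcal R(G)>C\varepsilon_{n,N}\}\le n^{-2}$ for every process.*

For comparison, unrestricted linear regression on $n$ Gaussian covariates with noise variance $\sigma^2$ has minimax excess risk $\sigma^2n/(N-n-1)$ for $N>n+1$ (cf. Mourtada [12]). Tu, Frostig and Soltanolkotabi [17] studied regression from many trajectories. They showed that the time averaged risk behaves as for independent data once the number of trajectories is at least a constant multiple of the dimension. Eldar et al. [5] proved that a polylogarithmic number of records suffices to estimate a Toeplitz covariance matrix in spectral norm. They raised the question of error measures that are sensitive to ill conditioning. The prediction error is such a measure, and Theorem 2 shows that in the worst case stationarity saves only a factor of order $\ln n$.

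The logarithm arises as follows. About $(\ln n)^2$ small partial autocorrelations, placed at the last available lags, can magnify an error in the earlier coefficients by a power of $n$. They can do so on a frequency band of width of order $1/\ln n$, which carries order $n/\ln n$ parameters. Conversely, magnification on a much larger set of frequencies forces the prediction variance to be small.

Section 2 recalls the facts on prediction filters that we use. Section 3 proves the negative statements. Section 4 constructs elementary predictors, and Section 5 selects among them to prove the positive statements.

## 2 Prediction filters of Gaussian processes

Let $\mathcal P_p$ be the space of real polynomials of degree at most $p$. For $\psi=\sum_j\psi_jz^j$ put

$$(\psi Y)_t=\sum_j\psi_jY_{t-j},\qquad \|\psi\|^2=\mathbf E\{(\psi Y)_0^2\}=\int|\psi|^2\,d\mu,$$

where $\mu$ is the spectral measure on the unit circle. The corresponding inner product is $\langle\cdot,\cdot\rangle$. It is nondegenerate, because ergodicity is equivalent to $\mu$ having no atoms (Maruyama [11]). The Euclidean norm of a vector, a sequence or the coefficients of a polynomial is written $|\cdot|_2$. Integrals with no indicated measure are taken with respect to normalized arc length.

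We call $\psi$ a *filter* if $\psi(0)=1$. It predicts $Y_t$ by $Y_t-(\psi Y)_t$. The best filter $a_p\in\mathcal P_p$ is given by

$$(a_pY)_t=Y_t-\mathbf E\{Y_t\mid Y_{t-p}^{t-1}\}.$$

Put $\sigma_p=\|a_p\|$. The *innovation variance* is $\lim_p\sigma_p^2$. Every filter $\psi\in\mathcal P_p$ satisfies

$$\langle a_p,\psi-a_p\rangle=0,\qquad\|\psi\|^2=\sigma_p^2+\|\psi-a_p\|^2.\tag{2}$$

With $\tilde a_p(z)=z^pa_p(1/z)$ and the partial autocorrelations $\alpha(p)$, the Durbin–Levinson recursion is

$$a_p=a_{p-1}-\alpha(p)z\tilde a_{p-1},\qquad\sigma_p^2=\sigma_{p-1}^2(1-\alpha(p)^2).\tag{3}$$

We use the following standard facts.

**(F1)** (Brockwell and Davis [3], Simon [15, Chapter 1].) The polynomials $\tilde a_j/\sigma_j$, $0\le j\le p$, form an orthonormal basis of $\mathcal P_p$, and $a_p$ has no zero in the closed unit disc. Any $r(0)>0$ and any sequence $\alpha(j)\in(-1,1)$ determine a stationary Gaussian law. The correspondence between $(r(0),\alpha(1),\dots,\alpha(p))$ and $(r(0),\dots,r(p))$ is continuous in both directions. If $\alpha(j)=0$ for $j>p$, the law is autoregressive, with spectral density $\sigma_p^2/|a_p|^2$. Every filter in $\mathcal P_p$ without zeros in the closed disc arises in this way.

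**(F2)** (Szegő quadrature; Jones, Njåstad and Thron [9].) The polynomial $Q=a_p+z\tilde a_p$ has $p+1$ distinct zeros $z_i$, all on the unit circle. There are weights $q_i>0$ such that $\|\psi\|^2=\sum_iq_i|\psi(z_i)|^2$ for all $\psi\in\mathcal P_p$.

**(F3)** (Fejér–Riesz.) A nonzero, nonnegative, even trigonometric polynomial of degree at most $p$ equals $|H|^2$ for some $H\in\mathcal P_p$ without zeros in the open disc. For such an $H$, $\int\ln|H|^2=\ln H(0)^2$.

**(F4)** (Vershynin [18, Theorem 4.6.1].) For $N$ independent records put

$$\langle\psi,\psi'\rangle_N=\frac1N\sum_{i=1}^N(\psi Y^{(i)})_n(\psi'Y^{(i)})_n,\qquad\|\psi\|_N^2=\langle\psi,\psi\rangle_N.$$

Let $\mathcal V\subset\mathcal P_n$ be a fixed subspace of dimension at most $d$. With probability at least $1-2e^{-u}$, all $\psi,\psi'\in\mathcal V$ satisfy

$$|\langle\psi,\psi'\rangle_N-\langle\psi,\psi'\rangle|\le C\left(\sqrt{\frac{d+u}N}+\frac{d+u}N\right)\|\psi\|\,\|\psi'\|.$$

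The letters $c,C$ denote positive constants whose values may change from line to line, and $Z$ denotes a standard normal variable.

## 3 Too few realizations

We first show that close to any autoregressive process there is another one whose best prediction is hard to estimate at many consecutive times. The construction uses two classical devices from the theory of orthogonal polynomials (cf. [15, Section 1.6]). Constant partial autocorrelations produce exponential growth on an arc, and the substitution $z\mapsto z^M$ spaces the partial autocorrelations $M$ lags apart.

**Proposition 1.** *Fix a finitely supported sequence $\alpha^*$ of partial autocorrelations and $0<\varepsilon<1$. There is $c_*>0$, depending only on $\alpha^*$ and $\varepsilon$, with the following property. Let $M\ge1$, $n\ge n_0(\alpha^*,\varepsilon,M)$, $N\ge0$ and $x>0$. Let $G_t$, $n-M<t\le n$, be measurable functions of $Y_0^n$ and of $N$ further independent records. Put*

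$$\tau^2=\min\left\{1,\frac n{M^3(N+1)\ln n}\right\}.$$

*Then there is an autoregressive process with innovation variance 1 and $|\alpha-\alpha^*|_2\le\varepsilon$ for which*

$$\mathbf P\left\{\max_{n-M<t\le n}\left|G_t-\mathbf E\{Y_t\mid Y_0^{t-1}\}\right|\le c_*x\tau\right\}\le\mathbf P\{|Z|\le x\}^M+\varepsilon.\tag{4}$$

*Proof.* The constants $c,C$ may depend on $\alpha^*$ and $\varepsilon$, but not on $M$. Limits are taken as $n\to\infty$ with $M$ fixed, and they are uniform in $N$.

*Step 1: magnification on an arc.* Put

$$h=\lceil200/\varepsilon^2\rceil,\qquad\delta=\frac1{h\ln n},\qquad J=\lceil40h(\ln n)^2\rceil,$$

and let $\beta_j=\max\{\delta,\,2/(J-j+h)\}$ for $1\le j\le J$. Then

$$\sum_j\beta_j^2\le J\delta^2+\frac4{h-1}\le\frac{50}h\le\frac{\varepsilon^2}4.\tag{5}$$

Define $b_0=1$ and $b_j=b_{j-1}+\beta_jw\tilde b_{j-1}$, where $\tilde b_j(w)=w^jb_j(1/w)$. For $w=e^{i\theta}$, the numbers $\omega_j=w\tilde b_{j-1}(w)/b_{j-1}(w)$ have modulus one, and

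$$b_j=(1+\beta_j\omega_j)b_{j-1},\qquad\omega_1=w,\qquad\omega_{j+1}=w\,\frac{\omega_j+\beta_j}{1+\beta_j\omega_j}.$$

If $\omega_j=e^{i\gamma}$, the last fraction has argument $\gamma-2\arg(1+\beta_je^{i\gamma})$. This is an odd increasing function of $\gamma$, and its value at $\pi/3$ is at most $\pi/3-\beta_j$.

Let $|\theta|\le\delta$. Since $\beta_j\ge\delta$, induction gives $|\arg\omega_j|\le\pi/3$, and so $|b_j|^2\ge(1+\beta_j)|b_{j-1}|^2$. Moreover,

$$\prod_{i=j+1}^J(1+\beta_i)\ge\frac{(J-j+h)(J-j+h+1)}{h(h+1)}.$$

It follows that

$$|b_J|^2\ge(1+\delta)^J\ge n^{20},\qquad\sum_{j=0}^J|b_j|^2\le(h+1)|b_J|^2\qquad(|\theta|\le\delta).\tag{6}$$

On the whole circle, $|b_j|\le\prod_i(1+\beta_i)\le e^{J\delta}(J+h+1)^2\le n^{41}$.

*Step 2: a family of processes.* Let $d$ be the largest integer with $M(4d+J+1)\le n+1$. Put $m=4dM$ and $D=\lfloor\delta d/(4\pi)\rfloor$, so that $D\ge cn/(M\ln n)$. Fix a smooth even function $\chi$, supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$. Consider the polynomials

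$$\varphi(w)=\sum_{|s|<d}\chi(s/d)\left(\sum_{l=1}^Dy_l\cos\frac{2\pi ls}d\right)w^{2d+s},\qquad y\in\mathbb R^D.$$

They satisfy $\varphi(w)=w^{4d}\varphi(1/w)$. Orthogonality of the cosines over one period gives $|\varphi|_2^2\ge d|y|_2^2/2$, so these polynomials form a space of dimension $D$.

If $\delta<|\theta|\le\pi$, each frequency $\theta'=\theta\pm2\pi l/d$ is at distance at least $\delta/2$ from $2\pi\mathbb Z$. Summation by parts, repeated $q$ times, gives $|\sum_s\chi(s/d)e^{is\theta'}|\le C_qd(d\delta)^{-q}$. Hence $|\varphi(e^{i\theta})|\le n^{-100}|\varphi|_2$ for these $\theta$ when $n$ is large. Together with Step 1, this yields

$$|\varphi|_2\le n^{-9}|\varphi b_J|_2,\qquad\sum_{j=0}^J|\varphi b_j|_2^2\le(h+2)|\varphi b_J|_2^2.\tag{7}$$

Choose a basis $\varphi_1,\dots,\varphi_D$ such that the products $\varphi_lb_J$ are orthonormal for $|\cdot|_2$. Write $\varphi_\xi=\sum_l\xi_l\varphi_l$. If $|\xi|_2\le2\tau$, then $|\varphi_\xi|\le2\tau n^{-8}$ in the closed disc.

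Let $a^*$ be the autoregressive filter belonging to $\alpha^*$, and let $p$ be its degree. For $|\xi|_2\le2\tau$, (F1) allows us to define a law $P_\xi$ with innovation variance 1 by

$$a_m^\xi(z)=a^*(z)+\varphi_\xi(z^M),\qquad\alpha^\xi(m+jM)=-\beta_j\quad(1\le j\le J),$$

all other partial autocorrelations beyond lag $m$ being zero. For $t\ge m$, the variances $\sigma_t^2$ do not depend on $\xi$, and they lie in $[1,2]$ by (5). The covariances up to lag $m$ are those of the density $f_\xi=\sigma_m^2/|a_m^\xi|^2$, and

$$c\le f_0\le C,\qquad f_\xi/f_0=1+O(\tau n^{-8}).\tag{8}$$

Therefore $\alpha^\xi(j)\to\alpha^*(j)$ for $j\le p$, uniformly in $\xi$. Also,

$$\prod_{j\le m}(1-\alpha^\xi(j)^2)=\left(\int|a_m^\xi|^{-2}\right)^{-1}\to\prod_{j\le p}(1-\alpha^*(j)^2),$$

so $\sum_{p<j\le m}\alpha^\xi(j)^2\to0$. By (5), $|\alpha^\xi-\alpha^*|_2\le\varepsilon$ for large $n$.

*Step 3: reduction to linear regression.* The recursion (3) is linear in $(a_m,\tilde a_m)$, and $\varphi_\xi(z^M)$ equals its own reversal of degree $m$. Hence for $m\le t\le n$,

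$$a_t^\xi(z)-a_t^0(z)=(\varphi_\xi b_{j(t)})(z^M),\qquad j(t)=\min\{J,\lfloor(t-m)/M\rfloor\}.$$

Let $X_t\in\mathbb R^D$ have coordinates $((\varphi_lb_{j(t)})(z^M)Y)_t$. These polynomials contain only powers of $z$ above $m/4$, and $n-m<M(J+5)$. Thus $X_t$ is a function of $Y_0^{m-1}$. Under $P_\xi$,

$$(a_t^0Y)_t=-\xi^TX_t+\sigma_tZ_t\qquad(m\le t\le n),\tag{9}$$

where the $Z_t$ are independent standard normal variables, independent of $Y_0^{m-1}$. The quantities to be estimated are

$$\mathbf E\{Y_t\mid Y_0^{t-1}\}=Y_t-(a_t^0Y)_t-\xi^TX_t.\tag{10}$$

For any $\xi\in\mathbb R^D$, let $P'_\xi$ be the law of a record in which $Y_0^{m-1}$ is drawn from $P_0$ and the remaining values are generated by (9). If $|\xi|_2\le2\tau$, then by (8) the relative eigenvalues of the two covariance matrices of $Y_0^{m-1}$ are $1+O(\tau n^{-8})$. So the Kullback–Leibler divergence between $P_\xi$ and $P'_\xi$ is $O(\tau^2n^{-15})$ per record. Since $(N+1)\tau^2\le n$, Pinsker's inequality shows that the two laws of all $N+1$ records are at total variation distance $o(1)$.

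Now draw $\xi$ from the centered normal law with covariance $(\tau^2/D)I$, and draw the records from $P'_\xi$. Given the records, $\xi$ is Gaussian with covariance $\Lambda^{-1}$, where

$$\Lambda=\frac D{\tau^2}I+\sum_{i=0}^N\Gamma_i.$$

Here $\Gamma_i$ is $\sum_{t=m}^nX_tX_t^T/\sigma_t^2$ computed from record $i$, and record 0 is $Y_0^n$. The $\Gamma_i$ are independent, and $\mathbf E\Gamma_i\preceq CMI$ by (7) and (8).

*Step 4: the remaining uncertainty.* Put $T_j=\sum_l|\varphi_lb_j|_2^2$. Then $T_J=D$ and $\sum_jT_j\le(h+2)D$. Consider a block of at most $M$ consecutive times on which $j(t)=j$, and let $X$ be the matrix with the corresponding columns $X_t$ of record 0. For any polynomials $u$ and $\psi$ with $\deg u<M$ we have $|u(z)\psi(z^M)|_2=|u|_2|\psi|_2$. Hence (8) gives

$$cT_jI\preceq\mathbf E\{X^TX\}\preceq CT_jI.$$

The covariance matrix of each $X_t$ has norm at most $C$. By Isserlis' formula, each entry of $X^TX$ therefore has variance at most $CD$, and

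$$\mathbf E\|X^TX-\mathbf E\{X^TX\}\|\le CM\sqrt D.$$

The times $m,\dots,n$ split into one block for each $j<J$ and at most five blocks with $j=J$. Also, $MJ\sqrt D=o(D)$. From now on let $X$ correspond to the last $M$ times, on which $j(t)=J$. With probability $1-o(1)$,

$$\|\Gamma_0\|\le CD,\qquad X^TX\succeq cDI.$$

By independence and the definition of $\tau$,

$$\mathbf E\operatorname{tr}\Big(X^T\sum_{i=1}^N\Gamma_iX\Big)\le CNM^2D\le CD^2/\tau^2.$$

By Markov's inequality, with probability at least $1-\varepsilon/2$ every vector $y=Xu$ satisfies both $|y|_2^2\ge cD|u|_2^2$ and $y^T\Lambda y\le CD\tau^{-2}|y|_2^2$. On this event the Cauchy–Schwarz inequality gives, for $u\ne0$,

$$u^TX^T\Lambda^{-1}Xu\ge\frac{|y|_2^4}{y^T\Lambda y}\ge c_*^2\tau^2|u|_2^2.$$

Thus, given the records, the last $M$ quantities (10) form a Gaussian vector with covariance at least $c_*^2\tau^2I$. Such a vector is distributed as $c_*\tau$ times a standard normal vector plus an independent vector. Its probability of falling in a prescribed cube of half side $c_*x\tau$ is at most $\mathbf P\{|Z|\le x\}^M$.

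Finally, $\mathbf P\{|\xi|_2>2\tau\}\to0$. So for some $\xi$ with $|\xi|_2\le2\tau$, the event in (4) has $P'_\xi$-probability at most $\mathbf P\{|Z|\le x\}^M+\varepsilon/2+o(1)$. Step 3 transfers this bound to $P_\xi$. □

*Proof of Theorem 1(a).* The set $\mathcal A=\{\alpha\in\ell_2:|\alpha(j)|<1\text{ for all }j\}$ is open in $\ell_2$, so it is a Baire space. To $\alpha\in\mathcal A$ assign the stationary Gaussian law with $r(0)=\prod_j(1-\alpha(j)^2)^{-1}$. Its innovation variance is 1. Its covariances, best filters and variances $\sigma_j^2$ are continuous in $\alpha$. For a positive integer $K$ put

$$\mathcal U_K=\left\{\alpha\in\mathcal A:\ \mathbf P_\alpha\{\sup\nolimits_t|\Delta_t|>K\}>1-1/K\right\}.$$

This set is open. Indeed, membership is witnessed by a maximum over finitely many $t$. The finitely many observations involved have a joint density that is continuous in $\alpha$, and for fixed observations each $\Delta_t$ is continuous in $\alpha$. By Fatou's lemma, the probability that this maximum exceeds $K$ is lower semicontinuous.

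The set is also dense. Take a finitely supported $\alpha^*\in\mathcal A$ and $\varepsilon<1/(2K)$. In Proposition 1 put $x=K/c_*$, and choose $M$ with $\mathbf P\{|Z|\le x\}^M<1/(2K)$. By assumption there are arbitrarily large $n$ for which $N=N_{n+1}$ gives $\tau=1$. By monotonicity, $g_1,\dots,g_{n+1}$ use at most $N$ copies. After a shift of time by one, Proposition 1 gives a point of $\mathcal U_K$ within distance $\varepsilon$ of $\alpha^*$.

It remains to remove the deterministic part. Let $Z_0=\lim_j(a_jY)_0$ be the innovation. The Wold coefficients $w_i(\alpha)=\mathbf E\{Y_iZ_0\}$ satisfy

$$|w_i(\alpha)-\mathbf E\{Y_i(a_jY)_0\}|^2\le r(0)(\sigma_j^2-1).$$

The right hand side is continuous in $\alpha$ and tends to zero as $j\to\infty$, so $w_i$ is continuous. The variance $r(0)-\sum_{i\ge0}w_i^2$ of the deterministic part is therefore upper semicontinuous. It vanishes for finitely supported $\alpha$, so its zero set is a dense $G_\delta$ set.

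By Baire's theorem this zero set meets $\bigcap_K\mathcal U_K$. A law in the intersection is purely nondeterministic, hence ergodic, and has $\sup_t|\Delta_t|=\infty$ a.s. □

*Proof of Theorem 2(a).* Apply Proposition 1 with $\alpha^*=0$, $M=1$, $\varepsilon=1/8$ and $\mathbf P\{|Z|\le x\}=1/8$. The resulting process has $r(0)\le2$, and the error of $G$ exceeds $c_*x\tau$ with probability at least $3/4$. On the event $r(0)\mathcal R(G)\le(c_*x\tau)^2/2$, the conditional probability of such an error is at most $1/2$. So this event has probability at most $1/2$. Since $\tau^2\ge\varepsilon_{n,N}/2$, the claim follows. □

*Remark 1.* With $N_n=0$, Theorem 1(a) answers the open problem in the negative. It confirms Conjecture 1 of [7] on deterministic orders and the conjecture in Remark 6 of [7] on data driven orders. It also shows that the aggregated predictor in Section 4 of [7] is not strongly consistent for every process.

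## 4 Elementary predictors

In this section we have three independent batches of $N$ records each, where $n$ is large and $N\ge n/(\ln n)^2$. Empirical norms refer to the first batch unless stated otherwise. Rescaling the data does not change the minimizers below, so we assume $r(0)=1$. "With high probability" means with probability $1-O(n^{-3})$, uniformly in the process and in all indices. Minimizers are chosen measurably, and are replaced by the filter 1 when they do not exist.

Put

$$k=\lfloor n^{1/4}\rfloor,\qquad\eta=n^{-1/16}\sqrt{n/N},\qquad\rho=6n^{1/32}\eta.$$

Both $\eta$ and $\rho$ tend to zero. A polynomial $\psi\in\mathcal P_{n-L}$ can be applied at $L$ positions of each record, and we write

$$\|\psi\|_{N,L}^2=\frac1L\sum_{t=0}^{L-1}\|z^t\psi\|_N^2,$$

with inner product $\langle\cdot,\cdot\rangle_{N,L}$. We consider pairs of integers $1\le p\le n$ and $1\le\lambda\le\ln n$. Such a pair is *admissible* if $\sigma_{p-1}^2\ge e^{-\lambda}$. In this section and the next,

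$$m=\min\{p,n-k\},\qquad D=100\lambda n/\ln n.$$

The first lemma shows that the covariances up to lag $m$ can be estimated with small relative error, without any mixing condition.

**Lemma 1.** *If $(p,\lambda)$ is admissible, then with high probability all $\psi,\psi'\in\mathcal P_m$ satisfy*

$$|\langle\psi,\psi'\rangle_{N,k}-\langle\psi,\psi'\rangle|\le\eta\|\psi\|\,\|\psi'\|.\tag{11}$$

*Proof.* For one record put $W_t=((\tilde a_jY)_{n-t}/\sigma_j)_{0\le j\le m}$ and $S=k^{-1}\sum_{t=0}^{k-1}W_tW_t^T$. By (F1), each $W_t$ is standard normal. We must show that the average of $N$ independent copies of $S$ is within $\eta$ of $I$ in operator norm.

For $t\ge1$, the polynomial $\tilde a_{j+t}$ is orthogonal both to $\tilde a_j$ and to $z^t\tilde a_j-\tilde a_{j+t}$. Hence

$$\frac{|\langle z^t\tilde a_j,\tilde a_j\rangle|}{\sigma_j^2}\le\frac{\|z^t\tilde a_j-\tilde a_{j+t}\|}{\sigma_j}=\sqrt{1-\frac{\sigma_{j+t}^2}{\sigma_j^2}}\le\min\left\{1,\sqrt{\ln\frac{\sigma_j^2}{\sigma_{j+t}^2}}\right\}.$$

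By admissibility, the logarithms with $j+t<m$ sum to at most $t\lambda$. Summing over $j$ gives

$$|\mathbf E\{W_s^TW_{s+t}\}|\le\sqrt{nt\lambda}+t+1.$$

Thus the expectation of the $k\times k$ matrix $(W_s^TW_t)$ has absolute row sums at most $2n$.

Each entry of this matrix is a Gaussian quadratic form with variance at most $2(n+1)$. By hypercontractivity (Janson [8, Theorem 5.10]), its centered $L_q$ norm is at most $Cq\sqrt n$ for $q\ge2$. The matrix has norm $k\|S\|$, so

$$(\mathbf E\|S\|^q)^{1/q}\le Cqn/k.$$

For unit vectors $u$ we have $\mathbf E(u^TSu)^2\le3$. Also, $(\pm(S-I))^q\preceq(\|S\|+1)^{q-1}(S+I)$. The Cauchy–Schwarz inequality now gives, with $B=Cn/k$,

$$\mathbf E(\pm(S-I))^q\preceq\frac{q!}2B^{q-1}I\qquad(q=2,3,\dots).$$

Under this moment condition, the matrix Bernstein inequality (Tropp [16, Theorem 6.2]) bounds the probability that (11) fails by

$$2(n+1)\exp\left(-\frac{N\eta^2}{2B(1+\eta)}\right)\le2(n+1)e^{-cn^{1/8}}.\qquad\square$$

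We now define the class over which the empirical risk will be minimized. Let $\mathcal C$ be the set of filters $\phi\in\mathcal P_m$ for which $\|\phi\|_{N,k}^2$ is at most $1+2\eta^2$ times its minimum over all such filters. Put $\tilde\phi(z)=z^m\phi(1/z)$. Let $\mathcal F(p,\lambda)$ consist of the filters $U\phi+V\tilde\phi$ with

$$\phi\in\mathcal C,\quad U,V\in\mathcal P_{p-m},\quad U(0)=1,\quad V(0)=0,\quad\int\ln(1+|U|^2+|V|^2)\le4\lambda.$$

This class is computed from the data, and it is compact when (11) holds. The next lemma shows that its effective dimension is at most $D$.

**Lemma 2.** *Let $(p,\lambda)$ be admissible. There is a nonrandom family of at most $e^D$ subspaces of $\mathcal P_p$, each containing $a_p$ and of dimension at most $D$, with the following property. Whenever (11) holds, $a_p\in\mathcal F(p,\lambda)$, and every element of $\mathcal F(p,\lambda)$ is within $\|\cdot\|$-distance $\rho$ of one of the subspaces.*

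*Proof.* For a filter $\phi=a_m+u\in\mathcal P_m$, (2) and (11) give

$$\|\phi\|_{N,k}^2-\|a_m\|_{N,k}^2\ge(1-\eta)\|u\|^2-2\eta\sigma_m\|u\|\ge-\frac{\eta^2\sigma_m^2}{1-\eta}.$$

Since also $\|\phi\|_{N,k}^2\ge(1-\eta)\sigma_m^2$, we obtain $a_m\in\mathcal C$. If $\phi\in\mathcal C$, the left hand side is at most $2\eta^2(1+\eta)\sigma_m^2$, and so

$$\|\phi-a_m\|\le3\eta.\tag{12}$$

By (3), $a_j=U_ja_m+V_j\tilde a_m$ for $j\ge m$, where $U_m=1$, $V_m=0$ and

$$U_{j+1}=U_j-\alpha(j+1)z\tilde V_j,\qquad V_{j+1}=V_j-\alpha(j+1)z\tilde U_j.$$

The reversals here have degree $j-m$. By induction, $U_j(0)=1$, $V_j(0)=0$ and $|U_j|^2-|V_j|^2=\sigma_j^2/\sigma_m^2$ on the circle. Rouché's theorem then shows that $U_j$ has no zero in the closed disc, so $\int\ln|U_j|=0$. If $p>m$, then on the circle $|U_{p-1}|^2\ge e^{-\lambda}$ and $|U_p|,|V_p|\le2|U_{p-1}|$. Therefore

$$\int\ln(1+|U_p|^2+|V_p|^2)\le\ln(e^\lambda+8)\le4\lambda.$$

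The bound is trivial for $p=m$. Thus $a_p\in\mathcal F(p,\lambda)$.

Now take any $U,V$ allowed in the definition of the class. With the nodes $z_i$ of (F2), put

$$\Omega=\{i:1+|U(z_i)|^2+|V(z_i)|^2>n^{1/16}\}.$$

By (F3), $1+|U|^2+|V|^2=|H|^2$, where $H(z)=H(0)\prod_\zeta(1-\zeta z)$. There are at most $k$ factors, $|\zeta|\le1$, and $\ln H(0)^2\le4\lambda$. The polynomial $Q$ of (F2) is real and has leading coefficient 1, so $\prod_i|1-\zeta z_i|=|Q(\zeta)|$. Admissibility gives $\sum_{j<p}\alpha(j)^2\le\lambda$. By (3) and the maximum principle,

$$|Q(\zeta)|\le2\prod_{j\le p}(1+|\alpha(j)|)\le4e^{\sqrt{n\lambda}}.$$

Since $|H(z_i)|\ge1$ for all $i$,

$$|\Omega|\frac{\ln n}{16}\le\sum_i\ln|H(z_i)|^2\le4\lambda(n+1)+2k(\ln4+\sqrt{n\lambda})\le5\lambda n.$$

So $|\Omega|\le80\lambda n/\ln n$. Moreover, $\Omega$ is cut out by at most $k$ arcs of the circle, so at most $(n+2)^{2k}\le e^D$ sets $\Omega$ can occur. For each of them take the subspace

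$$\mathcal P_{p-m}\,a_m+\mathcal P_{p-m}\,\tilde a_m+\{\psi\in\mathcal P_p:\psi(z_i)=0\text{ for }i\notin\Omega\}.$$

It contains $a_p$, and its dimension is at most $2(k+1)+|\Omega|\le D$.

Finally, let $\phi=a_m+u\in\mathcal C$. Let $w$ be the polynomial of degree at most $p$ that agrees with $Uu+V\tilde u$ at the nodes outside $\Omega$ and vanishes at the nodes in $\Omega$. It is real, because both sets of nodes are invariant under conjugation. Then $U\phi+V\tilde\phi-w$ lies in the subspace above. Since $|\tilde u|=|u|$ on the circle, (F2) and (12) give $\|w\|\le2n^{1/32}\|u\|\le\rho$. □

The elementary filter of the first kind, $\hat\psi_{p,\lambda}$, minimizes $\|\cdot\|_N$ over $\mathcal F(p,\lambda)$.

**Proposition 2.** *There is an absolute constant $c_0>0$ such that, if $(p,\lambda)$ is admissible and $D\le c_0N$, then with high probability*

$$\|\hat\psi_{p,\lambda}-a_p\|^2\le C(1+\lambda\sigma_p^2)\frac n{N\ln n}.$$

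*Proof.* Apply (F4) with $u=2D$ to every subspace of Lemma 2, and with $u=n$ to $\mathcal P_n$. With high probability, the relative errors are at most $\varepsilon_1=C\sqrt{D/N}\le1/2$ and $\varepsilon_2=C\sqrt{n/N}\ln n$, respectively.

Write $\hat\psi_{p,\lambda}-a_p=v+w$, with $v$ in one of the subspaces and $\|w\|\le\rho$. We have $\|\hat\psi_{p,\lambda}\|_N\le\|a_p\|_N$ and $\langle a_p,v+w\rangle=0$. Hence

$$\tfrac14\|v\|^2-(1+\varepsilon_2)\rho^2\le\|v+w\|_N^2\le-2\langle a_p,v+w\rangle_N\le2\sigma_p(\varepsilon_1\|v\|+\varepsilon_2\rho).$$

It follows that $\|v+w\|^2\le C(\sigma_p^2\varepsilon_1^2+\varepsilon_2\rho+(1+\varepsilon_2)\rho^2)$. The last two terms are $o(n/(N\ln n))$. □

Proposition 2 does not suffice for Theorem 1(b). There $N$ may be an arbitrarily small multiple of $n/\ln n$, so $D$ may exceed $N$. We shall use $L$ positions of each record instead. These positions can be very strongly correlated, and the fitted filter may then have a very large error. We show that multiplication by a filter of degree less than $L$ removes this error.

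Two lemmas are needed. The first combines Dudley's packing argument [4] with Warren's bound on sign patterns [19].

**Lemma 3.** *Let $\mathcal X$ be a subset of the unit sphere of a Euclidean space, contained in the image of $\mathbb R^d$ under a polynomial map of degree at most two. For $0<\varepsilon\le1/2$, every $\varepsilon$-separated subset of $\mathcal X$ has at most $\varepsilon^{-Cd}$ points.*

*Proof.* Suppose that there are $K$ such points. A uniformly random hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. Hence some $s=d+\lceil2\pi\varepsilon^{-1}\ln K\rceil$ hyperplanes avoid all the points and separate all the pairs.

By Warren's theorem, $s\ge d$ polynomials of degree at most two in $d$ variables have at most $(8es/d)^d$ patterns of nonzero signs. So $y=(\ln K)/d$ satisfies $y\le\ln(8e(2+2\pi y/\varepsilon))$, which gives $y\le C\ln(1/\varepsilon)$. □

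**Lemma 4.** *Let $H\in\mathcal P_L$ have no zero in the open disc. Suppose that $|H|\le1$ on the circle and $\int|H|^2=1-s/L$, where $1\le s\le L/4$. Then $|H(0)|\ge e^{-Cs^2/L}$.*

*Proof.* The function $u=-\ln|H|$ is nonnegative in the disc and is the Poisson integral of its boundary values. For $|z|=1$, $|\zeta|\ge1$ and $0<t\le1/2$ we have $|(1-t)z-\zeta|^2\ge(1-t)|z-\zeta|^2$. Applying this to the zeros of $H$ gives

$$u((1-t)z)\le u(z)+Lt.$$

The subset $\{u>1\}$ of the circle has measure at most $2s/L$. Let $A$ be one of its component arcs, with measure $t$ and endpoint $z$. Then $u(z)=1$, and the Poisson kernel at $(1-t)z$ is at least $c/t$ on $A$. Hence $\int_Au\le Ct(1+Lt)$. Summing over the arcs gives $\int_{\{u>1\}}u\le Cs^2/L$.

Elsewhere $u\le2(1-|H|^2)$. Therefore $u(0)=\int u\le Cs^2/L$. □

For $2\le L\le k$ and $1\le p\le n-L$, the elementary filter of the second kind is obtained in two steps. First let $\psi$ minimize $\|\cdot\|_{N,L}$ over $\mathcal F(p,\lceil\ln L\rceil)$. Then, using the second batch, let $P$ minimize $\|P\psi\|_N$ over the filters $P\in\mathcal P_{L-1}$. Put $\check\psi_{p,L}=P\psi$.

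**Proposition 3.** *For every $\kappa>0$ there is $L_0$ with the following property. If $N\ge\kappa n/\ln n$, $L_0\le L\le k$, $1\le p\le n-L$ and $\sigma_{p-1}^2\ge1/L$, then with high probability*

$$\|\check\psi_{p,L}\|^2\le\sigma_p^2+CL^{-1/10}.$$

*Proof.* Put $\lambda=\lceil\ln L\rceil$, $\varepsilon=L^{-1/10}$ and $s=\lceil L^{2/5}\rceil$. The pair $(p,\lambda)$ is admissible, and $D/N\le100\lambda/\kappa$.

*Step 1: a uniform lower bound.* For a subspace $\mathcal V$ from Lemma 2, let $\mathcal X$ be the set of $\langle\cdot,\cdot\rangle$-orthonormal $s$-tuples of the form

$$(P_1v,\dots,P_sv),\qquad v\in\mathcal V,\quad P_j\in\mathcal P_{L-1}.$$

We claim that with high probability, for every $\mathcal V$ and every such tuple,

$$\frac1s\sum_{j=1}^s\|P_jv\|_N^2\ge1-2\varepsilon.\tag{13}$$

Give $s$-tuples the norm $(s^{-1}\sum_j\|x_j\|^2)^{1/2}$. Then $\mathcal X$ lies in the unit sphere, and in the image of a quadratic map of at most $D+sL\le2D$ variables. By Lemma 3, $\mathcal X$ contains an $L^{-2}$-net of at most $L^{CD}$ points.

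At a fixed point of the net, the left hand side of (13) is distributed as $\chi^2_{Ns}/(Ns)$. It is smaller than $1-\varepsilon$ with probability at most $e^{-Ns\varepsilon^2/4}$ (Laurent and Massart [10, Lemma 1]). The union bound over all subspaces and all net points gives

$$\exp(D+CD\ln L-NL^{1/5}/4)\le e^{-N}$$

if $L_0$ is large enough.

The span of $\mathcal P_{L-1}\mathcal V$ has dimension at most $LD$. By (F4) with $u=2D$, with high probability $\|\cdot\|_N\le L\|\cdot\|$ on all these spans, again for large $L_0$. Passing from the net to $\mathcal X$, the left hand side of (13) is at least $(\sqrt{1-\varepsilon}-1/L)^2\ge1-2\varepsilon$. This proves the claim.

*Step 2: a correcting filter exists.* By Lemma 2, write $\psi=v+w$ with $v$ in some $\mathcal V$ and $\|w\|\le\rho$. Apply (F4) to $\mathcal P_{L-1}a_p$ and to $\mathcal P_n$. With high probability, $\|a_p\|_{N,L}\le\sigma_p+n^{-1/4}$ and $\|w\|_{N,L}\le C\rho\ln n$. We have $\rho\ln n=o(n^{-1/40})$ and $\varepsilon\ge n^{-1/40}$. Since $\|\psi\|_{N,L}\le\|a_p\|_{N,L}$, it follows that

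$$\|v\|_{N,L}\le\sigma_p+\varepsilon.\tag{14}$$

We show that some filter $P\in\mathcal P_{L-1}$ satisfies

$$\|P\psi\|\le\sigma_p+C\varepsilon.\tag{15}$$

If $v=0$, take $P=1$. Otherwise, diagonalize the quadratic form $P\mapsto\|Pv\|_N^2$ on $\mathcal P_{L-1}$ relative to the positive definite form $P\mapsto\|Pv\|^2$. By (13), fewer than $s$ eigenvalues are below $1-2\varepsilon$. So there is a subspace of dimension $L-s$ on which

$$\|Pv\|_N^2\ge(1-2\varepsilon)\|Pv\|^2.$$

Let $R_1,\dots,R_{L-s}$ be a basis of this subspace that is orthonormal for $|\cdot|_2$. Comparing traces gives, for $|z|=1$,

$$\sum_j|R_j(z)|^2\le L,\qquad\sum_j\|R_jv\|_N^2\le L\|v\|_{N,L}^2.$$

By (F3), write $L^{-1}\sum_j|R_j|^2=|H|^2$ with $H\in\mathcal P_{L-1}$. This $H$ satisfies the conditions of Lemma 4, so $|H(0)|\ge e^{-Cs^2/L}\ge1-C\varepsilon$. Furthermore,

$$\|Hv\|^2=\frac1L\sum_j\|R_jv\|^2\le\frac{\|v\|_{N,L}^2}{1-2\varepsilon},\qquad\|Hw\|\le\|w\|\le\rho.$$

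By (14), the filter $P=H/H(0)$ satisfies (15).

*Step 3: the second batch finds one.* Condition on the first batch and apply (F4) to the space $\mathcal P_{L-1}\psi$, which has dimension $L\le n^{1/4}$. With high probability the relative error is at most $n^{-1/4}$. The empirical minimizer therefore also satisfies (15), with a larger constant. □

## 5 Selection among the elementary predictors

Our list of candidates consists of the filter 1, the least squares filter minimizing $\|\cdot\|_N$ over all filters in $\mathcal P_n$, and all the filters $\hat\psi_{p,\lambda}$ and $\check\psi_{p,L}$. There are at most $n^2$ of them. Let $\hat a$ be the candidate with the smallest norm $\|\cdot\|_N$ on the third batch.

Condition on the first two batches. For each candidate $\psi$, apply (F4) with $u=5\ln n$ to the span of $a_n$ and $\psi$. With high probability all the relative errors are at most $\varepsilon=C\sqrt{(\ln n)/N}\le1/4$. By (2), $\|\psi\|_N^2-\|a_n\|_N^2$ then differs from $\|\psi-a_n\|^2$ by at most

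$$\varepsilon\|\psi-a_n\|^2+2\varepsilon\|\psi-a_n\|\le\tfrac12\|\psi-a_n\|^2+4\varepsilon^2.$$

Consequently, with high probability,

$$\|\hat a-a_n\|^2\le3\min_\psi\|\psi-a_n\|^2+C\frac{\ln n}N,\tag{16}$$

where the minimum is over the candidates.

Given any number of records, we split them into three equal batches, discarding at most two records. If $n$ is below a fixed absolute constant, or the batch size is below $n/(\ln n)^2$, we put $\hat a=1$.

*Proof of Theorem 2(b).* Take $G=Y_n-(\hat aY)_n$, so that $\mathcal R(G)=\|\hat a-a_n\|^2$ when $r(0)=1$. It is enough to prove the bound with $N$ denoting the batch size. Put $T=N\ln n/n$. If $T$ is below a large absolute constant, the bound follows from $\|1-a_n\|\le1$, directly or through (16).

Otherwise, put $\lambda_0=\lfloor\min\{\sqrt T,\ln n\}\rfloor$. Let $p$ be the first index in $\{1,\dots,n\}$ with $\sigma_p^2<e^{-\lambda_0}$, and let $p=n$ if there is none. Let $\lambda$ be the least positive integer with $\sigma_{p-1}^2\ge e^{-\lambda}$. Then

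$$\lambda\le\lambda_0,\qquad\lambda\sigma_p^2\le\lambda e^{1-\lambda}\le1,\qquad D/N\le100/\sqrt T\le c_0.$$

By Proposition 2 and (2), with high probability,

$$\|\hat\psi_{p,\lambda}-a_n\|^2\le C/T+\sigma_p^2-\sigma_n^2.$$

The last difference is zero if $p=n$. If $p<n$ and $\sqrt T\le\ln n$, it is at most $e^{-\lambda_0}\le C/T$.

In the remaining case, $N>n\ln n$ and $\sigma_n^2\le e/n$. For the least squares filter $\psi$, (2) and (F4) give, with high probability,

$$\tfrac12\|\psi-a_n\|^2\le-2\langle a_n,\psi-a_n\rangle_N\le C\sigma_n\sqrt{n/N}\,\|\psi-a_n\|.$$

Thus $\|\psi-a_n\|^2\le C/N\le C/T$. In every case, (16) completes the proof. □

*Proof of Theorem 1(b).* At time $t=n+2$, the copies provide $N_t$ records of length $n+1$. Compute $\hat a$ from them and put

$$g_t=Y_t-(\hat aY)_t,\qquad g_1=0.$$

Since $\hat a$ is a filter of degree at most $n$, this uses only values observed before time $t$. By assumption there are $\kappa>0$ and $n_1$, depending only on $\{N_n\}$, such that the batch size is at least $\kappa n/\ln n$ for $n\ge n_1$. Take $L_0$ from Proposition 3, and enlarge $n_1$ so that $n_1\ge L_0^4$ and all the preceding estimates apply. As before, assume $r(0)=1$.

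Given the copies, $\Delta_t=((\hat a-a_{n+1})Y)_t$ is a centered Gaussian variable with variance $\|\hat a\|^2-\sigma_{n+1}^2$.

For $L_0\le L\le n^{1/4}$, let $p$ be the first index in $\{1,\dots,n-L\}$ with $\sigma_p^2<1/L$, and let $p=n-L$ if there is none. Then $\sigma_{p-1}^2\ge1/L$ and $\sigma_p^2\le\sigma_{n-L}^2+1/L$. By Proposition 3, (2) and (16), with probability at least $1-n^{-2}$ the conditional variance of $\Delta_t$ is at most

$$v_n=\min_{L_0\le L\le n^{1/4}}\left\{3(\sigma_{n-L}^2-\sigma_{n+1}^2)+C_1L^{-1/10}\right\},$$

where $C_1$ does not depend on the process.

The variances $\sigma_j^2$ are nonincreasing and start from 1. So for each fixed $L\ge L_0$,

$$\sum_{n\ge L}(\sigma_{n-L}^2-\sigma_{n+1}^2)\le L+1.$$

Hence $v_n\le(C_1+3)L^{-1/10}$ for all $n\ge n_1$, with at most $L^4+(L+1)L^{1/10}$ exceptions. Since also $v_n\le C_1+3$, the $j$-th largest of the numbers $v_n$ is at most $Cj^{-1/40}$. The Gaussian tail bound now gives

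$$\sum_{t=1}^\infty\mathbf P\{|\Delta_t|>\varepsilon\}\le n_1+2+\sum_{n\ge n_1}n^{-2}+2\sum_{j=1}^\infty e^{-c\varepsilon^2j^{1/40}}\le C\varepsilon^{-80}.$$

None of the constants depends on the process. The Borel–Cantelli lemma yields (1). □
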